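# A Note on the Conditional Equivalence of Case-Control and Prospective Sampling and Its Application to Functional Logistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Case-control studies are routinely analyzed as if they were prospective. We compare the two designs in Le Cam's sense, conditionally on the covariates, so that the covariate distribution is never estimated. Throughout, the log odds ratios are bounded and the case fraction stays away from 0 and 1. We show that changing the outcomes of $O(\sqrt n)$ subjects converts either design into the other. The total variation error is at most a constant times $n^{-1/2}$ plus the error of any estimator of the disease risks fitted on a random half of the sample. For a fixed model, the designs are asymptotically equivalent, uniformly over the covariate values, if and only if the model has finite fat-shattering dimension at every scale. For a $d$-dimensional linear model the corresponding condition is $d=o(n)$. In the functional logistic model, with slope and curves in a Sobolev ball of order $q$ and $m$ equally spaced measurements per curve with Gaussian errors, the best conversion that leaves the measurements unchanged has worst-case error of exact order $n^{-(4q+1)/(8q+4)}+m^{-1/2}$.

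**Keywords:** Asymptotic equivalence; Case-control study; Generalized functional linear model; Measurement errors

## 1. Introduction

Biomarker studies often recruit fixed numbers of cases and controls and then fit a model written for a prospective study. The colorectal neoplasia study analyzed by Long (2012) is an example. A binary outcome $y$ depends on a covariate $x$ through

$$\operatorname{logit}P(y=1\mid x)=\alpha+h(x). \tag{1}$$

In that study $x$ is a curve, the log odds ratio is

$$h(x)=\langle\beta,x\rangle=\int_0^1\beta(t)x(t)\,dt, \tag{2}$$

and each curve is seen only through noisy measurements

$$z_{ij}=x_i(t_j)+\epsilon_{ij},\qquad j=1,\dots,m. \tag{3}$$

Long (2012) appeals to Prentice and Pyke (1979) to treat the sample as prospective. Their theorem concerns the maximum likelihood estimator of a finite-dimensional slope with error-free covariates. A functional analysis also involves penalties, data-driven tuning, confidence bands and classifiers. We therefore ask when the two designs are interchangeable for all procedures at once.

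The Prentice–Pyke theorem has been extended to estimating equations and measurement error (Carroll et al., 1995), semiparametric efficiency (Breslow et al., 2000), general association models (Osius, 2009), and penalized and Bayesian analyses (Byrne and Dawid, 2014). Arratia et al. (2005) give likelihood asymptotics conditional on the number of cases. These results concern particular methods or finite-dimensional parameters. The recent minimax theory for discretely observed functional predictors (Cai and Li, 2026; Yan and Yao, 2026) treats the linear model with independently sampled subjects.

The closest decision-theoretic work compares samples of different or random sizes (Le Cam, 1974; Low and Zhou, 2007; Ray and Schmidt-Hieber, 2018; Axelrod et al., 2024). Its general method is to generate new observations from an estimate of their distribution. That is not possible in the setting of Prentice and Pyke, where the covariate distribution is unrestricted. Indeed, the unconditional experiments are then not equivalent even when $h$ is known (Proposition 1). One can obtain an i.i.d. sample by discarding slightly more than $\sqrt n$ subjects, but this is a one-way comparison between different sets of subjects.

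We keep all subjects and their covariates, and change a few outcomes. This gives a two-way comparison in which only the odds ratio has to be estimated. To our knowledge, the Le Cam distance between the two conditional experiments has not been studied before.

Section 2 describes the relabelling procedure. Section 3 bounds its error for arbitrary covariate values and characterizes the bounded models for which equivalence holds uniformly in those values. Section 4 treats the functional model (2)–(3), and Section 5 concludes. Proofs are in the Appendix.

## 2. Relabelling

A case-control study draws $n-n_1$ controls from a law $G_0$ and $n_1$ cases from a law $G_1$. Model (1) says that $dG_1/dG_0\propto e^h$. List the $n$ subjects in random order, and put $\eta_i=h(x_i)$ and $S=\sum_i y_i$. Given the covariates, the outcome vector has the law

$$R_\eta(y)\propto\exp\Big(\sum_i\eta_iy_i\Big)\,1\{S=n_1\},$$

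whatever $G_0$ is. A prospective study of the same subjects, with the same expected number of cases, has the law

$$P_\eta=\bigotimes_{i=1}^n\operatorname{Bernoulli}(p_i),\qquad \operatorname{logit}p_i=\alpha(\eta)+\eta_i,\qquad \sum_ip_i=n_1 .$$

The last equation defines the intercept $\alpha(\eta)$. We call $p=p(\eta)$ the vector of risks. Note that $R_\eta=P_\eta(\cdot\mid S=n_1)$. In survey sampling, $R_\eta$ and $P_\eta$ are the rejective and Poisson designs of Hájek (1964).

The following condition is assumed throughout.

**Condition 1.** For fixed $\kappa>0$ and $B<\infty$, we have $\kappa n\le n_1\le(1-\kappa)n$ and $\max_i|\eta_i|\le B$.

It implies that all risks lie in $[\kappa_0,1-\kappa_0]$, where $\operatorname{logit}\kappa_0=\operatorname{logit}\kappa-2B$.

Write $\|\cdot\|_{TV}$ for total variation distance, $|\cdot|$ for the Euclidean norm, and $\|u\|_n=|u|/\sqrt n$. For $\Theta\subset[-B,B]^n$, the Le Cam distance between the designs is

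$$\Delta(\Theta)=\max\Big\{\inf_K\sup_{\eta\in\Theta}\|R_\eta K-P_\eta\|_{TV},\ \inf_{K'}\sup_{\eta\in\Theta}\|P_\eta K'-R_\eta\|_{TV}\Big\},$$

where $K$ and $K'$ are Markov kernels on $\{0,1\}^n$. For every loss with values in $[0,1]$, any expected loss function attainable in one design is attainable in the other to within $\Delta(\Theta)$.

For the functional model we use the Fourier basis $\phi_1=1,\phi_2,\dots$ and the periodic Sobolev ball

$$W=\Big\{\sum_kf_k\phi_k:\ \sum_kk^{2q}f_k^2\le\rho^2\Big\},\qquad q\ge1,\ \rho>0 .$$

The next proposition explains why we condition. It adapts examples of Le Cam (1974) and Low and Zhou (2007).

**Proposition 1.** *Let $\beta\in W$ be known and nonzero, let the curves be fully observed, and let $G_0$ range over all laws on $W$. The Le Cam distance between the case-control sample and $n$ i.i.d. pairs with $P(y=1)=n_1/n$ and $x\mid y\sim G_y$ does not tend to zero.*

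We now construct the kernels. A *fitting rule* takes a set $A$ of subjects and their outcomes $y_A$, and returns a vector $\hat p(A,y_A)\in[\kappa_0,1-\kappa_0]^n$ whose entries sum to $n_1$. It may use all the covariates.

Draw $A$ by $n$ independent fair coins, and call $A$ and $A^c$ the two blocks. For the current outcome vector, let $\hat q_i$ be the fitted risk of subject $i$ computed from the block that does not contain $i$.

- An *upward move* picks a block by a fair coin, picks a control in it with probability proportional to $\hat q_i$, and relabels that subject as a case.
- A *downward move* picks a block by a fair coin, picks a case in it with probability proportional to $1-\hat q_i$, and relabels that subject as a control.

The weights are recomputed after each move. If the chosen block has no eligible subject, the move fails and the procedure stops.

The kernel $K$ draws $T$ as a sum of independent Bernoulli variables with means $\hat p_i(A,y_A)$. It then makes $|T-n_1|$ moves to bring the number of cases to $T$. The kernel $K'$ makes $|S-n_1|$ moves to bring it to $n_1$.

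The weights have a simple explanation. Raising the intercept by $dt$ raises $p_i$ by $p_i(1-p_i)\,dt$, so a control should become a case at rate $p_i$. The cancellation that makes this choice accurate also underlies the sampling scheme of Sampford (1967). Estimating on one half and transforming the other is a standard device in equivalence theory (Nussbaum, 1996).

## 3. Operating Characteristics

Define the error of the fitting rule by

$$r(\eta)^2=E\|\hat p(A,Y_A)-p(\eta)\|_n^2,$$

where $A$ is as above and $Y\sim P_\eta$ is independent of $A$. In this section $C$ depends only on $\kappa$ and $B$.

**Theorem 1.** *Under Condition 1, for every fitting rule and every $\eta$,*

$$\|R_\eta K-P_\eta\|_{TV}+\|P_\eta K'-R_\eta\|_{TV}\le C\{r(\eta)+n^{-1/2}\}.$$

*Each kernel changes at most $\sqrt n/2$ outcomes on average.*

Thus any prospective procedure, applied after relabelling, has its prospective distribution up to this error. The fitting rule need only be consistent, at any rate. If the changed subjects were revealed, one would expect to need $r=o(n^{-1/4})$; the gain comes from their being hidden among the others.

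**Corollary 1.** *Let $\eta^1,\dots,\eta^N\in[-B,B]^n$, and let the fitting rule select among the vectors $p(\eta^k)$ by least squares. Under Condition 1, the left side in Theorem 1 is at most*

$$C\Big\{\min_k\|\eta-\eta^k\|_n+\sqrt{\log(2N)/n}\Big\}.$$

We next show that estimability cannot be dispensed with. A class $\mathcal H$ of functions *$\gamma$-shatters* points $x_1,\dots,x_k$ if there are levels $s_i$ such that, for each sign vector $\omega$, some $h\in\mathcal H$ has $\omega_i\{h(x_i)-s_i\}\ge\gamma$ for all $i$. The fat-shattering dimension $\operatorname{fat}_\gamma(\mathcal H)$ is the supremum of such $k$. Put

$$\Delta_n(\mathcal H)=\sup_{x_1,\dots,x_n}\Delta\big(\{(h(x_1),\dots,h(x_n)):h\in\mathcal H\}\big).$$

**Theorem 2.** *Let $\mathcal H_n$ be classes of functions bounded by $B$, and assume Condition 1. If*

$$\operatorname{fat}_\gamma(\mathcal H_n)=o(n)\quad\text{for every }\gamma>0, \tag{4}$$

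*then $\Delta_n(\mathcal H_n)\to0$. Conversely, $\Delta_n(\mathcal H_n)\to0$ implies (4) if the class does not depend on $n$, or if each $\mathcal H_n$ is convex and symmetric about zero.*

For a fixed class, (4) says that the dimension is finite at every scale. Under the usual measurability conditions this is the uniform Glivenko–Cantelli property (Alon et al., 1997). So the bounded models in which the two designs are always asymptotically interchangeable are exactly those that can be learned under every covariate distribution. Hölder balls of any positive order on a cube are examples.

A subset of a $d$-dimensional linear space of functions has fat-shattering dimension at most $d$. For small $\gamma$, equality holds for $\{x\mapsto\beta^Tx:\max_k|\beta_k|\le B\}$ on the unit $\ell_1$ ball of $\mathbb R^d$. Hence $d=o(n)$ is sufficient for every linear logistic model with bounded log odds ratios, and it is necessary for this one.

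## 4. Application to the Functional Logistic Model

Consider (2)–(3) with $t_j=j/m$. We condition on the true curves, so the parameter is $(\beta,x_1,\dots,x_n)\in W^{n+1}$, and Condition 1 holds with $B=\rho^2$. The errors have a fixed joint law and are independent of the outcomes. They have mean zero and variance at most $\sigma^2$, and are uncorrelated within each subject.

In both designs we observe $(z,y)$, with $y\sim R_\eta$ or $y\sim P_\eta$ and $\eta_i=\langle\beta,x_i\rangle$. Let $\Delta_{n,m}$ be the Le Cam distance between these experiments. Let $\Delta^*_{n,m}$ be the same quantity when the kernels must leave $z$ unchanged. Put

$$\varepsilon_n=n^{-(4q+1)/(8q+4)}.$$

**Theorem 3.** *Assume Condition 1. There are positive constants $c,C,n_0$, depending only on $\kappa,q,\rho,\sigma$, such that the following hold for all $n\ge n_0$ and $m\ge1$.*

*(a) For every error law as above,*

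$$c(\varepsilon_n+m^{-q})\le\Delta_{n,m}\le\Delta^*_{n,m}\le C(\varepsilon_n+m^{-1/2}).$$

*The kernels that give the upper bound do not depend on the error law.*

*(b) If the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, then $\Delta^*_{n,m}\ge c(\varepsilon_n+m^{-1/2})$.*

The two designs are therefore asymptotically equivalent if and only if $m\to\infty$, however slowly. No eigenvalue condition and no distributional assumption on the curves is involved, beyond their lying in $W$. Since the upper bound holds for every configuration of curves, it also holds when the curves are drawn from an arbitrary law on $W$.

## 5. Conclusions

Given the covariates, a case-control study and a prospective study support the same inferences whenever the bounded log odds ratio can be estimated consistently from half of the outcomes. Estimability is also necessary in the sense of Theorem 2, and Theorem 3 gives the exact order of the relabelling error in the functional model with Gaussian errors.

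The results have limits. A procedure is transferred by applying it after relabelling, and we make no claim about its behavior on the unaltered data. The lower bounds are for least favorable covariate values. For kernels that may also alter the measurements, the dependence on $m$ is only located between $m^{-q}$ and $m^{-1/2}$. Matched designs and unbounded log odds ratios are not covered.

## Appendix

Constants $c,C>0$ may change from line to line, and $n$ may be assumed large. Write $\pi_s=P_\eta(S=s)$, $R_s=P_\eta(\cdot\mid S=s)$ and $v=\sum_ip_i(1-p_i)$.

Let $T$ be a sum of $N$ independent Bernoulli variables whose means are bounded away from 0 and 1. Its mass function is log-concave, and it satisfies the local limit theorem

$$\sup_s\Big|\sqrt{\operatorname{var}T}\,P(T=s)-\varphi\Big(\frac{s-ET}{\sqrt{\operatorname{var}T}}\Big)\Big|\le CN^{-1/2}, \tag{A.1}$$

where $\varphi$ is the standard normal density (see Pitman, 1997). In particular $P(T=s)\le CN^{-1/2}$ and $\pi_{n_1}\ge cn^{-1/2}$.

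Let $I$ be a set of subjects with $|I^c|\ge n/4$, and let $S_I$ be the number of cases in $I$. The density of $Y_I$ under $R_\eta$ with respect to its law under $P_\eta$ is then

$$P_\eta(S_{I^c}=n_1-s)/\pi_{n_1}\big|_{s=S_I}\le C. \tag{A.2}$$

For lower bounds we use the standard comparison of Bayes gains. Take any prior and any decision problem with gains in $[0,1]$. For every $K$, the prior mean of $\|R_\eta K-P_\eta\|_{TV}$ is at least the Bayes gain under $P$ minus the Bayes gain under $R$.

By exchanging cases and controls, we assume $n_1\le n/2$ in all lower bounds. We shall give at least half of the subjects, called *anchors*, a common risk $p_a$ that exceeds the average risk $\bar p$ of the others. Since the risks average to $n_1/n\le1/2$,

$$\bar p\le\tfrac12-\tfrac12(p_a-\bar p). \tag{A.3}$$

### Proof of Proposition 1

There are infinitely many curves in $W$ with a common nonzero value $a$ of $\langle\beta,x\rangle$. Fix $N^2$ of them, and choose a subset $U$ of size $N$ uniformly at random. Let $G_0$ put mass $1/2$ at the zero curve and spread mass $1/2$ uniformly on $U$. Then $G_1(U)=e^a/(1+e^a)\ne1/2$.

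The task is to name $t$ distinct members of $U$. As $N\to\infty$, the best success probability tends to $P(T\ge t)$, where $T$ counts the sampled curves in $U$. Under both designs $T$ is asymptotically normal with the same mean $\mu$. The prospective variance is larger by $n_1(n-n_1)\{G_1(U)-1/2\}^2/n\asymp n$. For $t=\lceil\mu+\sqrt n\rceil$, the two success probabilities differ by at least $c$. ∎

### Proofs of Theorems 1–3

We first state four lemmas, whose proofs are given at the end.

For a given $A$, let $e_s^+$ be the total variation distance between $R_{s+1}$ and the result of one upward move from $R_s$. Failure is counted as a separate outcome. Define $e_s^-$ in the same way for a downward move and $R_{s-1}$, and put $e_n^+=e_0^-=0$.

**Lemma 1.** $E_A\sum_s\pi_s(e_s^++e_s^-)\le C\{r(\eta)n^{-1/2}+n^{-1}\}$.

**Lemma 2.** *Let $p,p'\in[\kappa_0,1-\kappa_0]^n$ have the same sum. The laws of the corresponding sums of independent Bernoulli variables are within total variation distance $C\|p-p'\|_n$.*

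**Lemma 3.** *Let $c_0n\le M\le n/4$, where $c_0>0$, and group $2M$ subjects into pairs. For $\omega\in\{-1,1\}^M$, let $\eta_\omega\in[-B,B]^n$ assign the values $a_-<a_+$ to the members of pair $j$ in the order given by $\omega_j$, and fixed values to all other subjects. The corresponding risks $p_-<p_+$ do not depend on $\omega$. If $p_-+p_+\le1-c_0$ and $n$ is large, then every kernel $K$ satisfies*

$$2^{-M}\sum_\omega\|R_{\eta_\omega}K-P_{\eta_\omega}\|_{TV}\ge c(a_+-a_-).$$

*The constant and the threshold for $n$ depend only on $\kappa,B,c_0$.*

**Lemma 4.** *Let $n_1\le n/2$, $0<a\le B$, $\log^2n\le d\le n^{1/6}$ and $L=\lfloor n/(4d)\rfloor$. For $u\in\mathbb R^d$, let $\eta(u)$ have $L$ entries equal to $u_j$ and $L$ entries equal to $-u_j$ for each $j$, and all other entries equal to $a$. For large $n$, every kernel $K$ satisfies*

$$\sup_{|u|^2\le25d/L}\|R_{\eta(u)}K-P_{\eta(u)}\|_{TV}\ge c\sqrt{d/n}.$$

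*The constant and the threshold for $n$ depend only on $\kappa,B,a$.*

#### Proof of Theorem 1

By log-concavity, $P_\eta(S\ge s)/\pi_s$ is nonincreasing in $s$ and $P_\eta(S\le s)/\pi_s$ is nondecreasing. Comparing with $s=n_1$ gives

$$P_\eta(S\ge s)\le C\sqrt n\,\pi_s\quad(s\ge n_1),\qquad P_\eta(S\le s)\le C\sqrt n\,\pi_s\quad(s\le n_1). \tag{A.4}$$

Fix $A$. Markov kernels contract total variation, so the errors of successive moves add. Since $P_\eta=\sum_s\pi_sR_s$, the error of $K'$ is at most

$$\sum_{s<n_1}P_\eta(S\le s)\,e_s^++\sum_{s>n_1}P_\eta(S\ge s)\,e_s^-.$$

Let $K^\circ$ be $K$ with the target $T$ replaced by an independent variable with law $(\pi_s)$. Its error is at most

$$\sum_{s\ge n_1}P_\eta(S>s)\,e_s^++\sum_{s\le n_1}P_\eta(S<s)\,e_s^-.$$

By (A.4) and Lemma 1, the average of either expression over $A$ is at most $C\{r(\eta)+n^{-1/2}\}$.

It remains to compare $K$ with $K^\circ$. By Lemma 2, their targets can be coupled so as to differ with probability at most $C\,E\|\hat p(A,Y_A)-p\|_n$, where now $Y\sim R_\eta$. We have $|A^c|\ge n/4$ except with probability $e^{-cn}$. By (A.2), this expectation is therefore at most $Cr(\eta)+e^{-cn}$.

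Finally, $T$ in the first kernel and $S$ in the second have mean $n_1$ and variance at most $n/4$. This bounds the expected number of moves. ∎

#### Proof of Corollary 1

Put $p^k=p(\eta^k)$, $d_k=|p^k-p|^2$ and

$$X_k=\sum_i1\{i\in A\}\{(Y_i-p_i^k)^2-(Y_i-p_i)^2\}.$$

The summands are independent and bounded by 1 in absolute value. Their means sum to $d_k/2$ and their second moments to at most $2d_k$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $Ee^{-X_k/8}\le e^{-d_k/32}$. By Jensen's inequality, $E\max_k(d_k/32-X_k/8)\le\log N$. The least squares choice $\hat k$ minimizes $X_k$, so

$$Ed_{\hat k}\le4EX_{\hat k}+32\log N\le2\min_kd_k+32\log N .$$

Along a segment in $\eta$, we have $\dot\alpha=-\sum_ip_i(1-p_i)\dot\eta_i/v$. Hence $\|p(\eta)-p(\eta')\|_n\le C\|\eta-\eta'\|_n$, and Theorem 1 gives the result. ∎

#### Proof of Theorem 2

*Sufficiency.* Mendelson and Vershynin (2003) show that, for a class bounded by 1 and any probability measure, the $L_2$ covering number at radius $\varepsilon<1$ is at most $(2/\varepsilon)^{C\operatorname{fat}_{c\varepsilon}}$. Under (4), for each fixed $\varepsilon$ there are thus $\varepsilon$-nets with $\log N=o(n)$, uniformly in the covariate values. Corollary 1 gives $\limsup_n\Delta_n(\mathcal H_n)\le C\varepsilon$.

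*Necessity for convex symmetric classes.* Suppose that, along a subsequence, a set $J$ of at least $cn$ points is $\gamma$-shattered, by functions $h_\omega$. The functions $(h_\omega-h_{-\omega})/2$ belong to the class, and their $i$th values have sign $\omega_i$ and modulus at least $\gamma$. No hyperplane separates a point of $[-\gamma,\gamma]^J$ from all of these vectors, so their convex hull contains that cube.

Use $2M\asymp n$ points of $J$, with $M\le n/4$, for pairs with values $\pm\gamma$. Use one more point of $J$ as the covariate of all remaining subjects, with value $\gamma$. These are the anchors. By (A.3), $p_-+p_+\le1-c$, and Lemma 3 gives $\Delta_n(\mathcal H_n)\ge c$ along the subsequence.

*Necessity for a fixed class.* Suppose $\operatorname{fat}_\gamma(\mathcal H)=\infty$. By the pigeonhole principle there are arbitrarily large shattered sets whose levels lie in an interval of length $\gamma/2$. Fix $n$ and $0<\tau\le\gamma/4$. Round all function values, with error at most $\tau$, to a grid of $Q$ points in $[-B,B]$.

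Order a large shattered set. Color each increasing $n$-tuple by the set of rounded value vectors that $\mathcal H$ takes on it. There are finitely many colors, so Ramsey's theorem gives a subset of $2nQ^2$ points whose increasing $n$-tuples all have the same color.

Choose $h\in\mathcal H$ that is alternately low and high on this subset. Among its $nQ^2$ consecutive disjoint pairs, some $n$ have the same rounded values $(a_-,a_+)$, and $a_+-a_-\ge\gamma$. By selecting one member from each of these pairs, we can realize any vector in $\{a_-,a_+\}^n$ on some increasing $n$-tuple. All tuples have the same color, so a single tuple carries every such vector, up to error $\tau$.

On that tuple, apply Lemma 3 with $M=\lfloor n/4\rfloor$ and anchors at $a_+$, using (A.3). For fixed $n$, the laws $R_\eta$ and $P_\eta$ are uniformly continuous in $\eta$. Letting $\tau\to0$ gives $\Delta_n(\mathcal H)\ge c$ for all large $n$. ∎

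#### Proof of Theorem 3

*Upper bound.* Let $\Theta_x=\{(\langle\beta,x_i\rangle)_{i\le n}:\beta\in W\}$. The set $n^{-1/2}\Theta_x$ is the image of the $\ell_2$ ball of radius $\rho$ under the matrix $(n^{-1/2}k^{-q}x_{ik})_{i,k}$, where $x_{ik}=\langle x_i,\phi_k\rangle$. This matrix has Hilbert–Schmidt norm at most $\rho$, and its columns with $k>d$ have Hilbert–Schmidt norm at most $\rho d^{-2q}$. Its $2d$-th singular value is therefore at most $\rho d^{-2q-1/2}$.

An ellipsoid with semi-axes $O(k^{-s})$ has $\varepsilon$-entropy $O(\varepsilon^{-1/s})$ (Kolmogorov and Tikhomirov, 1961). So $\Theta_x$ has an $\varepsilon_n$-net in $\|\cdot\|_n$ of a size $N$ that does not depend on the curves, with $\log N\le Cn\varepsilon_n^2$.

The observable counterpart of $\Theta_x$ is

$$\widetilde\Theta=\Big\{\Big(m^{-1}\sum_j\beta(t_j)z_{ij}\Big)_{i\le n}:\beta\in W\Big\}.$$

Each product $\beta x_i$ has total variation at most $C$, so its Riemann sum has error at most $C/m$. By the Cauchy–Schwarz inequality,

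$$E\sup_{\beta\in W}\Big(m^{-1}\sum_j\beta(t_j)\epsilon_{ij}\Big)^2\le\rho^2\sum_kk^{-2q}\,E\Big(m^{-1}\sum_j\phi_k(t_j)\epsilon_{ij}\Big)^2\le C/m .$$

Hence the Hausdorff distance $\xi$ between $\Theta_x$ and $\widetilde\Theta$ satisfies $E\xi^2\le C/m$.

Enumerate the lists of $N$ rational vectors. Take the first whose covering radius for $\widetilde\Theta$ is within $\varepsilon_n$ of the infimum, and clip its entries to $[-B,B]$. This list depends only on $z$, and it covers $\Theta_x$ with radius at most $2\varepsilon_n+2\xi$. The outcomes are independent of $z$, so we may apply Corollary 1 given $z$ and then average.

*Lower bound of order $\varepsilon_n$.* Take $d=\lfloor c_1n^{1/(4q+2)}\rfloor$ in Lemma 4. Give the subjects of group $j$ the curves $\pm\rho(d+1)^{-q}\phi_{j+1}$, and give the anchors the curve $\rho\phi_1$. The slope

$$\beta=\tfrac\rho2\phi_1+\rho^{-1}(d+1)^q\sum_{j=1}^du_j\phi_{j+1}$$

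produces $\eta(u)$ with $a=\rho^2/2$. For small $c_1$, it lies in $W$ whenever $|u|^2\le25d/L$. The law of $z$ does not depend on $u$. Thus any kernel acting on $(z,y)$ induces a kernel acting on $y$ with no larger error, and Lemma 4 gives $\Delta_{n,m}\ge c\sqrt{d/n}\ge c\varepsilon_n$.

*Lower bound of order $m^{-q}$.* Take $\beta=\rho\phi_1$, $M=\lfloor n/4\rfloor$ pairs, and anchors with the curve $\rho\phi_1$. Give the members of each pair the curves $\pm c_2m^{-q}(1-\cos2\pi mt)$ in unknown order, with $c_2$ small. These curves lie in $W$ and vanish at every $t_j$, so the law of $z$ does not depend on the orders. Lemma 3 and (A.3) give $\Delta_{n,m}\ge cm^{-q}$. This proves (a).

*Part (b).* Keep the same slope and anchors. Give the members of each pair the constant curves $\pm c_3m^{-1/2}$, in independent uniformly random orders $\omega_j$. For small $c_3$, the two possible laws of the measurements of a pair are within total variation distance $1/2$. They can therefore be written as $\frac12Q_0+\frac12Q_{\omega_j}$, with $Q_0$ common to both.

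Generate the measurements of each pair by first tossing a fair coin, and call the pair hidden if $Q_0$ is used. Condition on the coins, on $z$, and on the orders of the pairs that are not hidden. The orders of the hidden pairs remain independent and uniform.

A kernel that leaves $z$ unchanged is now a fixed kernel $K_z$ on the outcomes, and its overall error is $E\|R_\eta K_z-P_\eta\|_{TV}$. With probability at least $1/2$ there are at least $n/16$ hidden pairs. Lemma 3, applied to those pairs, gives $\Delta_{n,m}^*\ge cm^{-1/2}$. Together with (a), this proves (b). ∎

### Proofs of Lemmas 1–4

#### Proof of Lemma 1

We treat upward moves. Downward moves follow on exchanging cases and controls.

For a block $I$, put $D_I(y)=\sum_{i\in I}\hat q_i(1-y_i)$. The weights on $I$ do not depend on $y_I$. Turning case $i$ into a control multiplies $P_\eta(y)$ by $(1-p_i)/p_i$. Hence, if $y$ has $s+1$ cases, a move from $R_s$ ends at $y$ with probability $P_\eta(y)\Phi(y)/\pi_s$, where

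$$\Phi(y)=\frac12\sum_{I\in\{A,A^c\}}\ \sum_{i\in I}\frac{y_i\,\hat q_i(1-p_i)/p_i}{D_I(y)+\hat q_i}.$$

The result of the move thus has density $\ell\Phi$ with respect to $R_{s+1}$, where $\ell=\pi_{s+1}/\pi_s$. Its total mass is $1-f_s$, where $f_s$ is the failure probability. For any constant $g$, it follows that $|\ell g-1|\le\ell E_{R_{s+1}}|\Phi-g|+f_s$. Therefore

$$e_s^+=\tfrac12\big(E_{R_{s+1}}|\ell\Phi-1|+f_s\big)\le\ell E_{R_{s+1}}|\Phi-g|+f_s .$$

Choose $g=1+(S-n_1)/v$, which is constant when $S$ is fixed. Multiplying by $\pi_s$, summing, and averaging over $A$ gives

$$E_A\sum_s\pi_se_s^+\le E|\Phi-g|+P(\text{some block has no control}). \tag{A.5}$$

On the right side $Y\sim P_\eta$, so the outcomes are independent.

Let $\mathcal G$ be the event that each block has at least $\kappa_0n/4$ controls. Then $P(\mathcal G^c)\le2e^{-cn}$, and $|\Phi-g|\le Cn$ always. So $\mathcal G^c$ contributes $O(ne^{-cn})$ to (A.5).

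On $\mathcal G$ we have $D_I\ge cn$, and deleting $\hat q_i$ from the denominators changes $\Phi$ by $O(1/n)$. The key identity is

$$\sum_{i\in I}y_i\hat q_i\frac{1-p_i}{p_i}-D_I=\sum_{i\in I}\frac{\hat q_i}{p_i}(y_i-p_i)=:V_I .$$

Put $V_I'=\sum_{i\in I}(\hat q_i/p_i-1)(y_i-p_i)$. Since $S-n_1=\sum_i(y_i-p_i)$, on $\mathcal G$ we obtain

$$\Phi-g=\sum_I\frac{V_I'}{v}+\sum_IV_I\Big(\frac1{2D_I}-\frac1v\Big)+O(1/n). \tag{A.6}$$

Given $A$ and the outcomes in the other block, $V_I$ and $V_I'$ are sums of independent centered terms. Writing $r=r(\eta)$, we get $EV_I^2\le Cn$ and $EV_I'^2\le Cnr^2$. Also

$$2D_I-v=2\sum_{i\in I}(\hat q_i-p_i)(1-y_i)+\sum_{i=1}^n\big\{2\cdot1\{i\in I\}\,p_i(1-y_i)-p_i(1-p_i)\big\}.$$

The terms of the last sum are independent, bounded and centered. Hence $E(2D_I-v)^2\le C(n^2r^2+n)$. By (A.6) and the Cauchy–Schwarz inequality,

$$E|\Phi-g|1_{\mathcal G}\le C\Big\{\frac{\sqrt n\,r}{n}+\frac{\sqrt n\,(nr+\sqrt n)}{n^2}+\frac1n\Big\}\le C\Big(\frac r{\sqrt n}+\frac1n\Big).\qquad∎$$

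#### Proof of Lemma 2

Move along the segment from $p$ to $p'$, so that $\sum_i\dot p_i=0$. Let $\Pi(w)=\prod_i\{1+p_i(w-1)\}$ be the generating function, and let subscripts indicate omitted factors. Then

$$\dot\Pi=(w-1)\sum_i\dot p_i(\Pi_i-\Pi_1)=(w-1)^2\sum_{i\ge2}\dot p_i(p_1-p_i)\Pi_{1,i}.$$

Split $\Pi_{1,i}$ into two products of about $n/2$ factors each. Each is the generating function of a unimodal law. After multiplication by $w-1$, its coefficients have $\ell_1$ norm equal to twice the largest mass, which is at most $Cn^{-1/2}$ by (A.1). The $\ell_1$ norm is submultiplicative, so the coefficients of $\dot\Pi$ have $\ell_1$ norm at most $Cn^{-1}\sum_i|\dot p_i|\le C\|p-p'\|_n$. Integration gives the result. ∎

#### Proof of Lemma 3

Give $\omega$ the uniform prior. The law of $S$ does not depend on $\omega$, so in both designs the orders are independent a posteriori. For a pair with equal outcomes, the order remains uniform. For a discordant pair, the case is the member with value $a_+$ with probability $\lambda$, where $\operatorname{logit}\lambda=a_+-a_-$. Note that $\lambda-1/2\ge c(a_+-a_-)$.

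Let $D$ be the number of discordant pairs. Put $D_0=\lfloor E_PD\rfloor$, $k=\lceil D_0\lambda+(M-D_0)/2\rceil$ and

$$g(j)=P\{\operatorname{Bin}(j,\lambda)+\operatorname{Bin}(M-j,\tfrac12)\ge k\},$$

with independent binomials. The statistician may decline and receive $g(D_0)$. Otherwise she guesses all $M$ orders, and receives 1 if at least $k$ guesses are right and 0 if not.

The best guess has posterior gain $g(D)$, and $g$ is increasing. The Bayes gain is therefore $Eg(D\vee D_0)$, and

$$\frac{g(D\vee D_0)-g(D_0)}{\lambda-1/2}=\sum_{D_0\le j<D}P\{\operatorname{Bin}(j,\lambda)+\operatorname{Bin}(M-1-j,\tfrac12)=k-1\}. \tag{A.7}$$

It suffices to show that the expectation of (A.7) under $P$ exceeds that under $R$ by at least $c$ for large $n$. If this fails, we may take a sequence of counterexamples along which $M/n$, $p_\pm$, $\lambda$ and $v/n$ converge.

Put $X=(D-D_0)/\sqrt n$. By (A.1), the sum in (A.7) is at most $C|X|$, and it equals $\psi(X)+o(1)$ uniformly for bounded $X$. Here

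$$\psi(x)=\int_0^{x\vee0}s^{-1}\varphi\{t(\lambda_\infty-\tfrac12)/s\}\,dt,$$

with $\lambda_\infty=\lim\lambda$ and $s^2=\lim\{D_0\lambda(1-\lambda)+(M-D_0)/4\}/n>0$.

Let $X'$ be the centered number of cases among the paired subjects, divided by $\sqrt n$. Under $P$, the vector $(X,X')$ is asymptotically centered normal. Its covariance is

$$(M/n)\,P(\text{a pair is discordant})\,(1-p_--p_+)\ge c .$$

By (A.1) and (A.2), the density of the paired outcomes under $R$ relative to $P$ is bounded, and is asymptotically proportional to $\exp(-c'X'^2)$ for some $c'>0$. So under $R$ the variable $X$ is again asymptotically centered normal, with a strictly smaller variance.

Under both laws $EX^2\le C$, so the expectations of (A.7) converge. The function $\psi$ vanishes on the negative half-line and is strictly increasing on the positive one. Its limiting expectation is therefore strictly larger under $P$, a contradiction. ∎

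#### Proof of Lemma 4

Let $b(s)=\log(1+e^s)$ and $\alpha_0=\alpha(\eta(0))$. Write $b''$ and $b'''$ for the derivatives at $\alpha_0$, and take $v$ at $u=0$. Since $b'''=\bar p(1-\bar p)(1-2\bar p)$ with $\bar p=b'(\alpha_0)$, (A.3) gives $b'''\ge c$.

Let $T_j$ be the number of cases with value $u_j$ minus the number with value $-u_j$. Up to a term free of $u$,

$$\log P_{\eta(u)}(y)=u^TT+\alpha(\eta(u))(S-n_1)+\Lambda(u),\qquad \Lambda(u)=\max_\alpha\Big\{\alpha n_1-\sum_ib(\alpha+\eta_i(u))\Big\}.$$

Odd powers of $u_j$ cancel between the two halves of group $j$. Taylor expansion of the intercept equation and of $\Lambda$ therefore gives

$$\alpha(\eta(u))=\alpha_0-\frac{Lb'''|u|^2}{v}+O\Big(\frac{L|u|^4}{n}\Big),\qquad \Lambda(u)=\Lambda(0)-Lb''|u|^2+O(L|u|^4).$$

On the ball $\mathcal B=\{|u|^2\le25d/L\}$ we have $L|u|^4=O(d^2/L)$. The case-control log-likelihood has the further term $-\log P_{\eta(u)}(S=n_1)$. By (A.1), it varies over $\mathcal B$ by $O(d/L+n^{-1/2})$. Put $\zeta=d^2/L+n^{-1/2}$. The bounds on $d$ give $\zeta=o(\sqrt{d/n})$.

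Take the prior $N(0,L^{-1}I_d)$ conditioned on $\mathcal B$. In both designs the posterior density is proportional to

$$\exp\{u^TT-\tfrac12\tau_S|u|^2+O(\zeta)\}\,1_{\mathcal B}(u),\qquad \tau_S=L\{1+2b''+2b'''(S-n_1)/v\}.$$

We now remove the restriction to $\mathcal B$. Except with prior probability $e^{-cd}$, we have $|u|\le2\sqrt{d/L}$, and then $|E_PT|\le L|u|/2\le\sqrt{Ld}$. Under $P$, the $T_j$ are independent and sub-Gaussian with variance proxy $L/2$. Hence $|T-E_PT|\le2\sqrt{Ld}$ except with probability $e^{-d}$. Under $R$ this probability grows by a factor of at most $1/\pi_{n_1}\le C\sqrt n$. Also $|S-n_1|\le n^{2/3}$ except with probability $2e^{-2n^{1/3}}$.

The exceptional events have total probability $o(\sqrt{d/n})$. Outside them, $\tau_S\ge L$ and $|T/\tau_S|\le3\sqrt{d/L}$. The law $N(T/\tau_S,\tau_S^{-1}I_d)$ then puts mass at most $e^{-cd}$ outside $\mathcal B$. So it is within total variation distance $o(\sqrt{d/n})$ of the posterior.

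The statistician may decline and receive $\gamma_0=P(\chi_d^2\le d)$. Otherwise she names a point $\hat u$, and receives 1 if $\tau_{n_1}|u-\hat u|^2\le d$ and 0 if not. A ball has the largest Gaussian mass when it is centered at the mean. Outside the exceptional events, the best posterior gain is therefore

$$\max\{\gamma_0,\ P(\chi_d^2\le d\,\tau_S/\tau_{n_1})\}+o(\sqrt{d/n}).$$

Under $R$ we have $S=n_1$, so the Bayes gain is $\gamma_0+o(\sqrt{d/n})$. Under $P$, with probability at least $c$ we have $S-n_1\ge\sqrt v$, and then $\tau_S/\tau_{n_1}\ge1+cn^{-1/2}$. The $\chi_d^2$ density is at least $cd^{-1/2}$ on $[d,d+\sqrt d]$. The Bayes gain under $P$ is thus at least $\gamma_0+c\sqrt{d/n}$. ∎

## References

- Alon N, Ben-David S, Cesa-Bianchi N, Haussler D. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*. 1997; 44:615–631.
- Arratia R, Goldstein L, Langholz B. Local central limit theorems, the high-order correlations of rejective sampling and logistic likelihood asymptotics. *The Annals of Statistics*. 2005; 33:871–914.
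- Axelrod B, Garg S, Han Y, Sharan V, Valiant G. On the statistical complexity of sample amplification. *The Annals of Statistics*. 2024; 52:2767–2790.
- Breslow NE, Robins JM, Wellner JA. On the semi-parametric efficiency of logistic regression under case-control sampling. *Bernoulli*. 2000; 6:447–455.
- Byrne SPJ, Dawid AP. Retrospective-prospective symmetry in the likelihood and Bayesian analysis of case-control studies. *Biometrika*. 2014; 101:189–204.
- Cai TT, Li Y. The cost of discretization in functional linear regression: minimax rates and adaptation. 2026; arXiv:2607.09350.
- Carroll RJ, Wang S, Wang CY. Prospective analysis of logistic case-control studies. *Journal of the American Statistical Association*. 1995; 90:157–169.
- Hájek J. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *The Annals of Mathematical Statistics*. 1964; 35:1491–1523.
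- Kolmogorov AN, Tikhomirov VM. ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations, Series 2*. 1961; 17:277–364.
- Le Cam L. On the information contained in additional observations. *The Annals of Statistics*. 1974; 2:630–649.
- Long Q. A note on generalized functional linear model and its application. *Journal of Statistical Planning and Inference*. 2012; 142:2599–2606.
- Low MG, Zhou HH. A complement to Le Cam's theorem. *The Annals of Statistics*. 2007; 35:1146–1165.
- Mendelson S, Vershynin R. Entropy and the combinatorial dimension. *Inventiones Mathematicae*. 2003; 152:37–55.
- Nussbaum M. Asymptotic equivalence of density estimation and Gaussian white noise. *The Annals of Statistics*. 1996; 24:2399–2430.
- Osius G. Asymptotic inference for semiparametric association models. *The Annals of Statistics*. 2009; 37:459–489.
- Pitman J. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A*. 1997; 77:279–303.
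- Prentice RL, Pyke R. Logistic disease incidence models and case-control studies. *Biometrika*. 1979; 66:403–411.
- Ray K, Schmidt-Hieber J. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Mathematical Statistics and Learning*. 2018; 1:101–170.
- Sampford MR. On sampling without replacement with unequal probabilities of selection. *Biometrika*. 1967; 54:499–513.
- Yan S, Yao F. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. 2026; arXiv:2608.25468.
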